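# A Lower Bound for Bayesian Estimation of a Unimodal Distribution under a Known Competing Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample is drawn from the survival function $(1-F_0)(1-G)$, where $F_0$ is known and $G$ has an unknown decreasing density. Let the hazard rate of $F_0$ be $a$-Hölder and bounded away from zero and infinity, and let the slope of the density lie between two negative constants on $[0,3]$. Then $G$ can be estimated on $[0,1]$ at the rate $n^{-1/2}$. We show that for $a<1/2$ no prior on decreasing densities attains this rate, unless it is allowed to depend on $F_0$. In the worst case, the expected Kolmogorov distance between $G$ and a posterior draw is at least $n^{-\max\{4/9,(1+a)/3\}}$, up to logarithms. For the Dirichlet prior on the Khintchine measure, with a regular parameter, the worst-case exponent is exactly $\min\{(1+a)/3,1/2\}$, both for the posterior and for its mean. This prior therefore has the best possible exponent when $a\ge1/3$, yet the Rojo–Samaniego estimator beats it by a power of $n$ when $a<1/2$.

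## 1 Introduction

Consider a sample from a distribution $H$ with $\bar H=\bar F_0\bar G$, where bars denote survival functions, $F_0$ is known, and $G$ is absolutely continuous and unimodal at zero. The source paper, cited as [S], follows Lo (1984) in giving the Khintchine measure of $G$ a Dirichlet prior. It proves consistency under tail conditions, and reports an example in which the Bayes estimator does better than that of Rojo and Samaniego (1993). The latter estimator has error $O(n^{-1/2})$ on compact intervals, however rough $F_0$ may be. We ask whether consistency can be strengthened to this rate, if necessary by changing the prior.

It cannot. We use the class of pairs $(F_0,G)$ described in the abstract, and judge a posterior by the expected Kolmogorov distance on $[0,1]$ between a draw from it and the truth. Theorem 3.1 shows that for $a<1/2$ every prior on decreasing densities that does not depend on $F_0$ misses the rate $n^{-1/2}$ by a power of $n$. Along a subsequence this happens at a single pair $(F_0,G)$. Theorems 4.1 and 4.2 determine the exponent for the prior of [S], under a mild condition on its parameter. For $a\ge1/3$ it matches the general lower bound.

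Without a competing risk, Salomond (2014) obtained the $L_1$ rate $(\log n/n)^{1/3}$ for Dirichlet mixtures of uniforms at compactly supported densities. That paper and Jongbloed, van der Meulen and Pang (2018) give pointwise rates $n^{-2/9}$ up to logarithms. These are upper bounds for the density. Bias in the posterior of a smooth functional has been exhibited for particular priors by Rivoirard and Rousseau (2012), Castillo (2012) and Castillo and Rousseau (2015).

The closest result we know that covers all priors is due to Robins and Ritov (1997); see also Ritov, Bickel, Gamst and Kleijn (2014). In their missing data model, every procedure that ignores the known sampling weights fails to be uniformly consistent. From them we take the idea of correlating the fine structure of a known function with that of the unknown one. Their explanation, the likelihood principle, does not account for our bound. The posterior uses $F_0$ only through its hazard rate at the observations, and Proposition 3.1 gives a nearly root-$n$ estimator that uses nothing more.

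We use instead that the mean error of a Bayes rule is the gradient of an information-like potential, as in the identity of Guo, Shamai and Verdú (2005). If the posterior were too accurate, this potential would decrease around a closed path of true distributions. Unimodality enters by limiting how much fine structure the posterior can learn.

The second section collects tools. The third proves the lower bound, and the fourth treats the Dirichlet prior.

## 2 Pre-requisites

Throughout, $n$ is large, $L=\log n$, and $\mathbb H_n$ is the empirical distribution. The letters $C,c$ denote positive constants independent of $n$.

### 2.1 Dirichlet Process Prior

Let $\mathcal D_\alpha$ be the Dirichlet law of Ferguson (1973), where $\alpha$ has total mass $M$.

**Proposition 2.1 (Sethuraman, 1994)** *If $V\sim\mathrm{Beta}(1,M)$, $\eta\sim\alpha/M$ and $P\sim\mathcal D_\alpha$ are independent, then $V\delta_\eta+(1-V)P\sim\mathcal D_\alpha$.*

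**Fact 2.1** *Let $P\sim\mathcal D_\alpha$, let $P_B$ be its restriction to a set $B$, and let $0\le b\le1/2$. The law of the normalization of $P-bP_B$ is at most $2^M\mathcal D_\alpha$.*

PROOF. Write $P$ as a normalized gamma process. The operation multiplies the gamma mass of $B$ by $1-b$, and this mass is independent of the remaining coordinates. Its density is multiplied by at most $(1-b)^{-\alpha(B)}$. □

### 2.2 The Empirical Measure on Intervals

**Fact 2.2** *Let $H$ have a bounded density on $[0,2]$, let $w$ be a fixed function with values in $[0,1]$, and let $m\ge1$. With probability at least $1-n^{-m}$, all intervals $I\subset[0,2]$ satisfy*
$$\Big|\int_Iw\,d(\mathbb H_n-H)\Big|\le Cm\sqrt{(|I|+L/n)L/n}.$$

PROOF. Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and sandwich $I$ between two of them. □

We write $\mathrm{TV}_I$ for total variation on $I$. For a signed measure $\sigma$, integration by parts gives
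$$\Big|\int_I f\,d\sigma\Big|\le\big(\sup_I|f|+\mathrm{TV}_If\big)\sup_{I'\subset I}|\sigma(I')|,\tag{1}$$
where $I'$ ranges over intervals.

## 3 Lower Bound – Arbitrary Priors

### 3.1 Introduction

Let $\lambda$ be the hazard rate of $F_0$ and $g$ the density of $G$. For a probability $P$ on $(0,\infty)$, let $U_P$ be the distribution with density
$$u_P(z)=\int_{\eta>z}\eta^{-1}\,dP(\eta)\le1/z.$$
By Khintchine's theorem every nonincreasing density has this form. Put
$$k_P=u_P+\lambda\bar U_P,\qquad h_P=\bar F_0k_P,\qquad k=g+\lambda\bar G,\qquad h=\bar F_0k.$$
The observations $Z_1,\dots,Z_n$ are i.i.d. with density $h$, and $H_P$ is the distribution with density $h_P$.

A prior $\Pi$ on $P$ has posterior $\Pi_n(dP)\propto\prod_ik_P(Z_i)\,\Pi(dP)$. The Bayes estimator is $\hat G_n=\int U_P\,d\Pi_n$. The prior may depend on $n$, but not on $(F_0,G)$. Writing $\|\cdot\|_I$ for the supremum norm on $I$, define
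$$\mathcal R_n=E\int\|U_P-G\|_{[0,1]}\,\Pi_n(dP)\ \ge\ E\|\hat G_n-G\|_{[0,1]}.$$
Where the posterior is undefined, the loss is taken to be one.

**Assumptions** Fix $A\ge10$ and $0<a\le1$. The class $\Theta_a$ consists of the pairs $(F_0,G)$ satisfying the following.

**(B1)** $1/A\le\lambda\le A$ everywhere, and $|\lambda(x)-\lambda(y)|\le A|x-y|^a$ on $[0,3]$.

**(B2)** $g$ is nonincreasing, and $(y-x)/A\le g(x)-g(y)\le A(y-x)$ for $0\le x\le y\le3$.

The Rojo–Samaniego estimator of $\bar G(x)$ is $\inf_{y\le x}\bar{\mathbb H}_n(y)/\bar F_0(y)$. Its error on $[0,1]$ is at most $e^A\|\mathbb H_n-H\|_{[0,1]}$, so its risk is $O(n^{-1/2})$ uniformly on $\Theta_a$. Nearly the same rate is possible using only the data that enter the posterior.

**Proposition 3.1** *There is an estimator depending only on the pairs $(Z_i,\lambda(Z_i))$ whose expected Kolmogorov error on $[0,1]$ is $O(Ln^{-1/2})$, uniformly on $\Theta_a$.*

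PROOF. On $[0,1]$ the hazard rate $\mu=g/\bar G$ is Lipschitz and bounded away from zero. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal cells $I$ with left endpoints $z_I$. Let $\hat m_I$ be the smallest nonnegative zero of
$$\Psi_I(m)=\frac1{|I|}\int_I\frac{d\mathbb H_n}{\lambda+m}-\bar{\mathbb H}_n(z_I),$$
or $0$ if there is none. Estimate $\bar G(x)$ by $\exp(-\sum_{I\subset[0,x]}|I|\hat m_I)$.

Put $m_I=\mu(z_I)$. Since $h=\bar H(\lambda+\mu)$, we have $E\Psi_I(m_I)=O(n^{-1/2})$ and $c_I:=-E\Psi_I'(m_I)\in[c,C]$. By Fact 2.2, outside an event of probability $O(1/n)$, all the $\Psi_I(m_I)$ and $\Psi'_I(m_I)+c_I$ are $O(n^{-1/4}L^{1/2})$, and all the $\Psi_I''$ are bounded. Hence
$$\hat m_I=m_I+\Psi_I(m_I)/c_I+O(Ln^{-1/2}).$$
Each partial sum of the terms $|I|\Psi_I(m_I)/c_I$ is an average of $n$ bounded i.i.d. variables with mean $O(n^{-1/2})$. Hoeffding's inequality and a union bound finish the proof. □

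### 3.2 The Perturbations

Let $J=[1/4,1/2]$. Call a pair *regular* if

- $\lambda$ and $g$ are $C^\infty$ on $[0,3]$;
- (B1) and (B2) hold with a constant smaller than $A$;
- outside $J$, $\lambda=1$ and $g(z)=(4-z)_+/8$.

Fix a regular pair and mark its quantities by $\circ$. Fix $a'$ with $a\le a'<1/2$. Let $\ell$ be a power of two with $\ell\asymp n^{-1/3}/L$, and set $\varepsilon=\ell^{a'}/L$ and $\Delta=\ell^{1-a'}$. Then
$$\ell=o(\Delta),\quad \ell=o(\varepsilon),\quad\Delta^2\le\ell,\quad\varepsilon\Delta\le\ell,\quad n\ell^3L\to0.\tag{2}$$

Divide $J$ into cells $I_j=[z_j,z_j+\ell)$. Take a nonzero smooth $\Phi\ge0$ with compact support in $(0,1)$, and put $\phi=\Phi'$. Let $\Phi_j(z)=\Phi((z-z_j)/\ell)$ and $\Phi_\xi=\sum_j\xi_j\Phi_j$ for $\xi_j\in[-1,1]$. Define $\phi_j$ and $\phi_\xi$ in the same way.

Take also a nonzero smooth $\chi$ with compact support inside $J$, and set
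$$\sigma^\circ=\frac{\lambda^\circ\chi-\chi'}{k^\circ},\qquad \omega=\sigma^\circ\bar G^\circ-\chi=-\frac{(\bar G^\circ)^2}{k^\circ}\Big(\frac{\chi}{\bar G^\circ}\Big)'\not\equiv0.$$
Our family $\mathcal F_n$ consists of the pairs
$$\lambda=\lambda^\circ+\varepsilon\phi_\xi,\qquad\bar G=\bar G^\circ+s\chi-\tau\ell\,\omega\,\Phi_\xi,\qquad|s|\le\kappa\ell/\varepsilon,\quad|\tau|\le\kappa\ell.$$
For a small fixed $\kappa>0$ these pairs are regular, and their $(\lambda,g)$ converge uniformly to $(\lambda^\circ,g^\circ)$. Note that $\bar F_0=\bar F_0^\circ e^{-\varepsilon\ell\Phi_\xi}$, and that outside $J$ neither $h$ nor any $h_P$ depends on $(s,\tau,\xi)$. All bounds below are uniform on $\mathcal F_n$.

**Lemma 3.1** *The score $\sigma=(\partial_s+\varepsilon\partial_\tau)\log h$ satisfies $|\sigma|+|\sigma'|\le C$ on $J$.*

PROOF. We have $k=k_0+sk_1+\tau k_2$, where
$$k_0=k^\circ+\varepsilon\phi_\xi\bar G^\circ,\qquad k_1=\sigma^\circ k^\circ+\varepsilon\phi_\xi\chi,\qquad k_2=\omega\phi_\xi+\ell\Phi_\xi(\omega'-\lambda\omega).$$
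By the choice of $\omega$, $\sigma=(k_1+\varepsilon k_2)/k=\sigma^\circ+q/k$ with
$$q=\varepsilon\ell\Phi_\xi(\omega'-\lambda\omega)-\sigma^\circ(sk_1+\tau k_2).$$
Now $|q|\le C\ell/\varepsilon$, $|q'|\le C$, $k\ge c$ and $|k'|\le C\varepsilon/\ell$. □

Let $\mathcal B_0=\{P:\bar U_P(1)\ge1/4\}$. Every regular pair has $\bar G(1)=9/16$. For $P\in\mathcal B_0$ the ratio $f_P=h_P/h$ lies in $[c,C]$ on $J$. Put $X_P=\|u_P-g\|_J+\|U_P-G\|_J$. From $k(f_P-1)=u_P-g+\lambda(\bar U_P-\bar G)$ we obtain, on $J$,
$$|f_P-1|\le CX_P,\qquad df_P=\frac{du_P-dg}{k}+O(X_P\varepsilon/\ell)\,dz.\tag{3}$$

By a *$J$-rule* we mean random measures
$$\Pi_m(dP)\ \propto\prod_{i\le m,\ Z_i\in J}k_P(Z_i)\ \pi(dP),$$
where $\pi$ is a probability on $\mathcal B_0$ determined by the set of observations outside $J$. A posterior conditioned on $\mathcal B_0$ is a $J$-rule. A $J$-rule conditioned on a fixed subset is again one. When the conditioning is impossible, we let $\pi$ be a fixed point mass in the set concerned.

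A hat denotes a mean under the rule. For $Z_m=z\in J$,
$$\Pi_m(dP)=f_P(z)\,\Pi_{m-1}(dP)/\hat f(z),\tag{4}$$
with $\hat f$ computed under $\Pi_{m-1}$.

### 3.3 What the Posterior Learns about $\xi$

In this subsection $s$ and $\tau$ are fixed. Let $\bar G_s=\bar G^\circ+s\chi$, with density $g_s$. We consider a $J$-rule concentrated on
$$\mathcal B_1=\{P\in\mathcal B_0:\ \|u_P-g_s\|_J\le\Delta,\ \|U_P-G_s\|_J\le\ell\},$$
a set that does not depend on $\xi$. Hats, Var, Cov and sd refer to $\Pi_{n-1}$.

By (2), (3) and the monotonicity of $u_P$, for $P\in\mathcal B_1$ and intervals $I\subset J$,
$$|f_P-1|\le C\Delta,\qquad\mathrm{TV}_If_P\le C(|I|+\Delta).\tag{5}$$
The same bounds hold for $\hat f$. For dyadic $\rho\in[\ell,1/4]$, let $S_\rho$ average with respect to $H$ over the dyadic cells of length $\rho$ in $J$, and put $T_\rho f=f-S_\rho f$.

The next lemma rests on a leave-one-out identity of the kind found in Stein (1981) and Watanabe (2010).

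**Lemma 3.2** $\displaystyle V(\rho):=E\int_J\mathrm{Var}(T_\rho f_P)\,dH\le C\sqrt{\min(\rho,\Delta)L/n}.$

PROOF. We have $\int_JT_\rho f_P\,dH=0$. So exchangeability and (4) give
$$E\int\Big[\int_JT_\rho f_P\,d(\mathbb H_n-H)\Big]\Pi_n(dP)=E\int_J\frac{\mathrm{Cov}(T_\rho f_P,f_P)}{\hat f}\,dH.$$
With $1$ in place of $\hat f$, the right side would equal $V(\rho)$, because $T_\rho$ is an orthogonal projection in $L_2(H)$. By (5), this replacement costs at most $C\Delta^2V(\rho)^{1/2}\le V(\rho)/2+C\ell^2$.

To bound the left side, take $\rho'=\rho$ if $\rho\le\Delta$, and otherwise take a dyadic $\rho'\in(\Delta/2,\Delta]$. Apply (1) on each cell of length $\rho'$. By (5), the suprema and variations of $T_\rho f_P$ on these cells sum to at most $C$. Indeed, in the first case each supremum is at most the corresponding variation, and in the second there are $O(1/\Delta)$ suprema of size $O(\Delta)$.

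By Fact 2.2 the left side is therefore at most $C\sqrt{\rho'L/n}$. Finally, $\ell^2\le\sqrt{\ell L/n}$. □

Define
$$m_j(P)=\ell^{-1}\int\phi_ju_P\,dz=-\int\Phi_j\,du_P.$$
Since $u_P$ is monotone and at most $4$ on $J$, we have $m_j\ge0$ and $\sum_jm_j\le C$ for every $P$. Let $E_\xi$ denote the average over independent $\xi_j$, each uniform on $[-1,1]$.

**Lemma 3.3** $\displaystyle\sum_j\Big|E_\xi\,\xi_j\,E\int m_j\,d\Pi_n\Big|\le C\sqrt{n\ell^3L}.$

PROOF. Write $\partial_j=\partial/\partial\xi_j$ and $\Psi_j=E\int m_j\,d\Pi_n$. Since $E_\xi\,\xi_j\Psi_j=E_\xi\frac12(1-\xi_j^2)\,\partial_j\Psi_j$, it suffices to bound $\sum_j|\partial_j\Psi_j|$ at each fixed $\xi$.

*Step 1: two variance bounds.* Put
$$v_j^2=\ell^2+\ell^{-1}\int_{I_j}\mathrm{Var}(T_\ell f_P)\,dH,\qquad w_j=\mathrm{sd}\big(S_\ell f_P(z_j)\big),\qquad o_j=\ell+\mathrm{TV}_{I_j}\hat f.$$
We claim that
$$E\sum_jv_j^2\le C\sqrt{\frac L{n\ell}},\qquad E\sum_jo_j^2w_j^2\le C\Delta^2\sqrt{\frac L{n\ell}}.\tag{6}$$
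The first bound follows from Lemma 3.2 and (2).

For the second, take a dyadic $\rho_*\in(\Delta/2,\Delta]$ and write
$$S_\ell=S_{\rho_*}+\sum_{2\ell\le\rho\le\rho_*}S_{\rho/2}T_\rho.$$
By (5), the $o_j^2$ within any dyadic cell of length at most $\rho_*$ sum to at most $C\Delta^2$. Hence
$$E\sum_jo_j^2\,\mathrm{Var}\big(S_{\rho/2}T_\rho f_P(z_j)\big)\le C\Delta^2V(\rho)/\rho\le C\Delta^2\sqrt{L/(n\rho)}.$$
On $\mathcal B_1$ we have $S_{1/4}f_P=H_P(J)/H(J)=1+O(\ell)$. So the corresponding sum for $S_{\rho_*}$ is at most $C\Delta(V(1/4)+\ell^2)\le C\Delta^2\sqrt{L/(n\Delta)}$. Minkowski's inequality and summation of a geometric series prove (6).

On $I_j$ the function $k$ oscillates by $O(\varepsilon)$, so $u_P-g=k(z_j)(f_P-1)+O(\ell)$ there. As $\int\phi_j=0$, it follows that
$$\mathrm{sd}(m_j)\le Cv_j.\tag{7}$$

*Step 2: the derivative.* The parameter $\xi_j$ enters the law of each observation and its likelihood factor, in both cases only on $I_j$. It does not enter $\pi$. By symmetry, $\partial_j\Psi_j$ is $n$ times the derivative through the last observation alone.

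Neither $H(I_j)$ nor $H_P(I_j)$ depends on $\xi_j$. Thus (4) gives
$$\partial_j\Psi_j=nE\int_{I_j}\partial_j\Big[(\hat f^{-1}-1)\,\mathrm{Cov}(m_j,h_P(z))\Big]dz,$$
where $\Pi_{n-1}$ is held fixed in the differentiation. The integrand equals
$$b\,\mathrm{Cov}(m_j,f_P)+(\hat f^{-1}-1)\,\mathrm{Cov}(m_j,\partial_jh_P),\qquad b:=h\,\partial_j(\hat f^{-1}).$$

The variable $\partial_jh_P=\varepsilon\phi_j\bar H_P-\varepsilon\ell\Phi_jh_P$ has standard deviation $O(\varepsilon\ell)$. By (5) and (7), the second term therefore integrates to at most $C\ell\cdot\Delta\cdot\varepsilon\ell\,v_j\le C\ell^2v_j^2$ in absolute value.

For the first term, note that
$$\partial_jk=\phi_j(\tau\omega+\varepsilon\bar G)+O(\ell^2),\qquad\partial_j\hat k=\varepsilon\phi_j\bar G+O(\varepsilon\ell).$$
Consequently
$$b=\bar F_0\,\frac{\hat f\,\partial_jk-\partial_j\hat k}{\hat f^2}=\phi_j\,\bar F_0\,\frac{\tau\omega\hat f+\varepsilon\bar G(\hat f-1)}{\hat f^2}+O(\varepsilon\ell).$$
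The factor multiplying $\phi_j$ is $O(\ell)$, and it oscillates by $O(\varepsilon o_j)$ on $I_j$. Hence $|b|\le C\ell$ and $|\int_{I_j}b|\le C\ell\varepsilon o_j$. Splitting $f_P=T_\ell f_P+S_\ell f_P$ and using (7), we find
$$|\partial_j\Psi_j|\le Cn\,E\big(\ell^2v_j^2+\ell\varepsilon\,v_jo_jw_j\big).$$
By (6), the Cauchy–Schwarz inequality and $\varepsilon\Delta\le\ell$, the sum over $j$ is at most $Cn\ell^2\sqrt{L/(n\ell)}$. □

### 3.4 The Lower Bound

From now on hats refer to $\Pi_n$.

**Proposition 3.2** *Suppose that, along some sequence of sample sizes, $J$-rules satisfy*
$$\sup_{\mathcal F_n}E\int\|u_P-g\|_J\,d\Pi_n=o(\Delta),\qquad\sup_{\mathcal F_n}E\int\|U_P-G\|_J\,d\Pi_n=o(\ell).\tag{8}$$
*Then $r:=\sup_{\mathcal F_n}E\|\hat U-G\|_J\ge c\,\varepsilon\ell$ for all large $n$ in the sequence.*

PROOF. With $n+1$ observations, define the potential
$$\mathcal V(s,\tau)=-\frac1{n+1}E_\xi E\log\int\prod_{i\le n+1,\ Z_i\in J}f_P(Z_i)\,\pi(dP).$$
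The logarithm is bounded for fixed $n$, so we may differentiate under the expectation. Let a dot denote a directional derivative in $(s,\tau)$. Then $\dot h$ vanishes outside $J$ and $\int_J\dot h=0$. The dependence of $f_P$ on $h$ therefore contributes nothing, and symmetry gives
$$\dot{\mathcal V}=-E_\xi E\int_J\dot h\,\log\hat f\,dz.\tag{9}$$

*The direction $(1,\varepsilon)$.* Here $\dot h=\sigma h$, and $\log\hat f=\hat f-1+O((\hat f-1)^2)$. By Lemma 3.1 and (1),
$$\Big|\int_J\sigma\,(\hat h-h)\,dz\Big|\le C\|\hat U-G\|_J.$$
Since $\hat u-g$ has bounded supremum and variation on $J$, (1) also gives $\int_J(\hat u-g)^2\le C\|\hat U-G\|_J$. The same bound follows for $\int_J(\hat f-1)^2$. Hence
$$|(\partial_s+\varepsilon\partial_\tau)\mathcal V|\le Cr.\tag{10}$$

*The direction $(0,1)$.* Here $\dot h=(\ell\bar F_0\omega\Phi_\xi)'$. Integrating (9) by parts,
$$\partial_\tau\mathcal V=\ell\,E_\xi E\int_J\bar F_0\,\omega\,\Phi_\xi\,d\log\hat f.$$
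Apply (3) to the mean of $P$. By (8), the corresponding $X$ has $EX=o(\Delta)$, so that $EX\cdot\varepsilon/\ell\to0$. Moreover $d\log\hat f=(1+O(X))\,d\hat f$, and $k\to k^\circ$ and $\bar F_0\to\bar F_0^\circ$ uniformly. With $c_j=(\bar F_0^\circ\omega/k^\circ)(z_j)$ we obtain
$$\ell^{-1}\partial_\tau\mathcal V=\sum_jc_j\,E_\xi\,\xi_j\Big[\ell^{-1}\int\phi_jg\,dz-E\int m_j\,d\Pi_n\Big]+o(1).$$

By (8) and Markov's inequality, $E\Pi_n(\mathcal B_1^c)\to0$. Since $\sum_j m_j\le C$, conditioning the rule on $\mathcal B_1$ changes the last display by $o(1)$. Lemma 3.3 then shows that the terms containing $m_j$ sum to $o(1)$.

On $I_j$ we have $g=g_s+\tau\xi_j(\omega\phi_j+\ell\omega'\Phi_j)$, so the remaining terms form a Riemann sum. It gives
$$\partial_\tau\mathcal V=c_*\tau+o(\ell),\qquad c_*=\frac13\int_0^1\phi^2\,\int_J\frac{\bar F_0^\circ\,\omega^2}{k^\circ}>0.\tag{11}$$

*The closed path.* Put $s_0=\kappa\ell/\varepsilon$ and follow
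$$(0,0)\to(s_0,\kappa\ell)\to(s_0,0)\to(0,-\kappa\ell)\to(0,0).$$
By (10), the first and third sides each change $\mathcal V$ by at most $Cs_0r$. By (11), the second and fourth each decrease it by $(c_*\kappa^2/2+o(1))\ell^2$. The total change is zero, so $s_0r\ge c\ell^2$. □

**Theorem 3.1** *Let $0<a<1/2$ and $\gamma_a=\max\{4/9,(1+a)/3\}<1/2$. For every sequence of priors on the Khintchine measure that do not depend on $F_0$,*
$$n^{\gamma_a}(\log n)^3\sup_{\Theta_a}\mathcal R_n\to\infty.$$
*Moreover, there is a single pair in $\Theta_a$ at which $\limsup_n n^{\gamma_a}(\log n)^3\mathcal R_n=\infty$. It may be chosen with $\lambda=1$ outside $J$ and with $G$ supported on $[0,4]$.*

PROOF. Take $a'=\max(a,1/3)$ and any regular pair. Then $n^{-\gamma_a}L^{-3}=o(\varepsilon\ell)$. Suppose that $\sup_{\mathcal F_n}\mathcal R_n=o(\varepsilon\ell)$ along a subsequence.

Conditioning the posterior on $\mathcal B_0$ changes the expectation of a bounded loss by at most $CE\Pi_n(\mathcal B_0^c)\le C\mathcal R_n$. So the resulting $J$-rule also has risk $o(\varepsilon\ell)$. For $z\in J$ and $0<t\le1/4$, monotonicity gives
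$$|u_P(z)-g(z)|\le2\|U_P-G\|_{[0,1]}/t+At,\tag{12}$$
and hence $\|u_P-g\|_J\le C\|U_P-G\|_{[0,1]}^{1/2}$. Because $a'\ge1/3$, we have $\varepsilon\ell\le\Delta^2$. Thus (8) holds, and Proposition 3.2 gives a contradiction. We have shown that
$$n^{\gamma_a}L^3\sup_{\mathcal F_n}\mathcal R_n\to\infty\quad\text{around every regular pair.}\tag{13}$$

For the second assertion, let $\Theta^*\subset\Theta_a$ be the closure of the regular pairs under uniform convergence of $(\lambda,g)$. This is a complete metric space. Each $\mathcal R_n$ is continuous on it: a small change of the pair changes the law of the sample little in total variation, and multiplies every $k_P(z)$ by a factor uniformly close to one.

If $\sup_nn^{\gamma_a}L^3\mathcal R_n$ were finite at every point of $\Theta^*$, Baire's theorem would make it bounded on a nonempty open set. That set contains a regular pair and, for large $n$, the family $\mathcal F_n$ around it. This contradicts (13). □

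## 4 Rate for the Dirichlet Prior

Now let $\Pi=\mathcal D_\alpha$. We need one more assumption, which holds for the gamma parameter used in the example of [S].

**(B3)** $\alpha$ has a continuous positive density on $(0,\infty)$, bounded below near zero by a power of $x$.

Put $\theta=(L/n)^{1/3}$. All constants are uniform on $\Theta_a$. We write $h_\eta$ for $h_{\delta_\eta}$, and note that
$$\eta\,h_\eta(z)=\bar F_0(z)\{1+\lambda(z)(\eta-z)\}\,1_{z<\eta}\tag{14}$$
is nondecreasing in $\eta$.

### 4.1 Approximate Likelihood Equations

We show that a posterior draw nearly satisfies the inequalities characterizing a maximum likelihood estimator; for those see Groeneboom and Jongbloed (2014). The first step is a uniform version of consistency, proved by the testing method of Schwartz (1965).

**Lemma 4.1** *For every $d>0$, $E\Pi_n(\|U_P-G\|_{[0,3]}>d)=O(e^{-cn})$.*

PROOF. Since $G$ is Lipschitz and $\bar F_0\ge c$ on $[0,3]$, it suffices to treat the sets $\mathcal U=\{P:|H_P(x)-H(x)|>2d\}$ with $x\le3$ and $d>0$ small.

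Fix a small $\gamma>0$. Choose $T>3$ with $e^{-T/A}\log(1/\gamma)\le\gamma$, and an integer $m\ge T/\gamma^2$. Let $\eta_i\in[i\gamma,(i+1)\gamma]$ for $1\le i\le m$. By (14), $h_\eta\le(1+2\gamma/\eta)h_{\eta_i}$ when $(i-1)\gamma<\eta\le i\gamma$. Also $h_\eta\le h_{\eta_m}/(1-\gamma)$ on $[0,T]$ when $\eta>m\gamma$. Integrate against the Khintchine measure of $G$ and use $g(0)\le C$. This gives a probability vector $(q_i)$, not depending on the $\eta_i$, with
$$h\le e^{C\gamma}\sum_iq_ih_{\eta_i}\quad\text{on }[0,T].$$

Iterating Proposition 2.1, write $P=\sum_{i\le m}p_i\delta_{\eta_i}+p_0P'$, where $P'\sim\mathcal D_\alpha$ is independent of the other variables. With probability at least $c(\gamma)>0$, the $\eta_i$ lie in the above intervals, all $p_i\ge(1-2\gamma)q_i$, and $p_0\ge\gamma$.

Let $N$ observations exceed $T$, and let $\Pi'$ be the posterior given these alone. Restricting the denominator of Bayes' formula to the event just described yields
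$$\Pi_n(\mathcal U)\le c(\gamma)^{-1}e^{C\gamma n}\gamma^{-N}\int_{\mathcal U}\prod_{Z_i\le T}\frac{h_P}h(Z_i)\,\Pi'(dP).$$
Outside an exponentially unlikely event, $N\le2ne^{-T/A}$ and $|\mathbb H_n(x)-H(x)|\le d/2$. On this good event $\gamma^{-N}\le e^{2\gamma n}$.

Condition on the indices and values of the observations exceeding $T$. By a change of measure and Hoeffding's inequality, the product has expectation at most $2H(T)^{-n}e^{-nd^2}$ on the good event, for every $P\in\mathcal U$. Since $H(T)^{-n}\le e^{C\gamma n}$, a small enough $\gamma$ finishes the proof. □

Let $\mathcal L(P)=\prod_ih_P(Z_i)$. A *move* replaces $P$ by the normalization $P'$ of $P-bP_B+p\delta_x$. Here $b\in[0,1/2]$, $p\in[0,1]$, $x\in[1/n,2]$, and $B\subset(0,2]$ is a left-open, right-closed interval with endpoints in $n^{-1}\mathbb Z$.

**Lemma 4.2** *With posterior probability at least $1-1/n$, every move satisfies $\log\mathcal L(P')\le\log\mathcal L(P)+CL$.*

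PROOF. Write $P'=(1-v)P^b+v\delta_x$, where $P^b$ is the normalization of $P-bP_B$ and $v\le2/3$. By (14), changing $b$ and $v$ by at most $1/n$ (with $v$ increasing), and increasing $x$ by at most $n^{-2}$, reduces $\mathcal L(P')$ by at most a constant factor.

For fixed $(B,b,v,x)$, Proposition 2.1, Fact 2.1 and (B3) therefore give
$$\int\mathcal L(P')\,d\mathcal D_\alpha\le n^C\int\mathcal L(P)\,d\mathcal D_\alpha.$$
So the posterior mean of $\mathcal L(P')/\mathcal L(P)$ is at most $n^C$. Apply Markov's inequality over a grid of polynomially many parameters, and round the other parameters to the grid. □

From now on assume $\|U_P-G\|_{[0,3]}\le d_0$, a small constant to be chosen below. Then $\bar U_P\ge c$ and $k_P\ge c$ on $[0,2]$. We have the expansion
$$\frac1{k_P}=\sum_{i\ge0}\Big(1-\frac\lambda A\Big)^i\frac{(A\bar U_P)^i}{(u_P+A\bar U_P)^{i+1}}.$$
The first factor does not depend on $P$ and is at most $(1-A^{-2})^i$. The second has supremum and variation at most $C(i+1)$. By (1) and Fact 2.2 with $m=i+1$, outside an event of probability $O(1/n)$,
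$$\Big|\int_I\frac w{k_P}\,d(\mathbb H_n-H)\Big|\le C\theta^{3/2}\sqrt{|I|+\theta^3},\qquad\mathbb H_n(I)\le C(|I|+\theta^3)\tag{15}$$
for all such $P$, all intervals $I\subset[0,2]$, and $w\in\{1,\lambda\}$.

We work on the event where the bound $d_0$, the conclusion of Lemma 4.2 and (15) all hold. Its probability under the joint law of the data and a posterior draw is $1-O(1/n)$.

The move with $B=(0,x]$, $b=1/2$ and $p=0$ multiplies the likelihood by at least $2^{-n\mathbb H_n(B)}e^{nP(B)/2}$. Hence
$$P(0,x]\le C(x+\theta^3)\qquad(x\le1).\tag{16}$$

Put $\nu(d\eta)=P(d\eta)/\eta=-du_P$, and define on $[0,2]$
$$e=\frac{h-h_P}{k_P},\qquad\psi(x)=\int_0^x\lambda e,\qquad R(x)=\int_0^x(e+\psi).$$
The function $e$ is bounded, so $R$ is Lipschitz.

**Lemma 4.3** *Let a point $x$ and a closed interval $B$ lie in an interval $I\subset[0,2]$ of length at most $\rho$, where $\theta\le\rho\le4$. If $0\in B$ or $\nu(B)\ge2\theta^{3/2}\rho^{-1/2}$, then*
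$$R(x)-\max_BR\le C\theta^{3/2}\rho^{1/2}.$$

PROOF. If $B$ meets $[0,1/n]$, let $\sigma_B=\delta_0$. Otherwise let $\sigma_B$ be the normalized restriction of $\nu$ to the smallest grid interval containing $B$. If $x<1/n$, replace it by $0$. These changes affect the values of $R$ and the length of $I$ by $O(1/n)$.

Put $\sigma=\delta_x-\sigma_B$ and $t=\theta^{3/2}\rho^{-1/2}\le\theta$. Adding $t\eta\,\sigma(d\eta)$ to $P$ and normalizing is a move. Before normalization it multiplies $h_P$ by $1+tq$, and (14) shows that $|q|\le C(1_I+\rho)$. By (15), $\int q^2d\mathbb H_n\le C\rho$. Using $y-y^2\le\log(1+y)\le y$ for small $y$, Lemma 4.2 gives
$$t\int W\,d\sigma\le C(\theta^3+t^2\rho),\qquad W(y):=\int_{[0,y)}\frac{1+\lambda(z)(y-z)}{k_P(z)}\,d(\mathbb H_n-H_P)(z).$$
Replacing $\mathbb H_n$ by $H$ turns $W$ into $R$. By (15), $W-R$ oscillates on $I$ by at most $C\theta^{3/2}\rho^{1/2}$. □

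### 4.2 The Rate

Put $D=u_P-g$ and $\beta(x)=\|U_P-G\|_{[0,x]}+\|\psi\|_{[0,x]}$.

**Lemma 4.4** *If $d_0$ is small enough, then $\beta(3/2)\le C\theta$. Moreover $D\ge-C\theta$ on $[0,3/2]$ and $D\le C\theta$ on $[\theta,3/2]$.*

PROOF. We use three facts. First, since $e=-\bar F_0\{D+\lambda(\bar U_P-\bar G)\}/k_P$ and $k_P\le C+|D|$, there is a $c_0>0$ such that, almost everywhere,
$$\beta\le c_0\min(1,|D|)\quad\Longrightarrow\quad-\mathrm{sign}(D)\,R'\ge c_0\min(1,|D|).\tag{17}$$
Second,
$$\beta(z)-\beta(x)\le C\int_x^z(|D|+\beta).\tag{18}$$
Third, the argument for (12) gives $|D|\le C\sqrt{d_0}$ on $[\sqrt{d_0},2]$, so $\beta(2)\le C\sqrt{d_0}$. By (B2), for any fixed $\gamma>0$ and small enough $d_0$, every subinterval of $(0,2]$ of length $\gamma$ has $\nu$-mass at least $\gamma/(4A)$.

Choose $\gamma$ small, then $K$ large, then $d_0$ small. For $x\le3/2$ let $d=K(\theta+\beta(x))$, which is at most $\gamma/A$. We exclude two cases.

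*Case 1: $D(x)\le-d$.* Put $x^*=x+\theta$ and $B=[y,x]$, where $y=\inf\{z\ge0:u_P(z)\le u_P(x)+d/4\}$. Either $y=0$ or $\nu(B)\ge d/4$. On $(y,x^*)$ we have $D\le-d/2$ and $\beta\le\beta(x)+C\theta$. So $R'\ge c_0d/2$ there, by (17).

*Case 2: $x\ge\theta$ and $D(x)\ge d$.* Put $x^*=x-\theta$ and $B=[x,y]$, where $y=\inf\{z:u_P(z)\le u_P(x)-d/4\}$. Then $y\le x+\gamma$, $\nu(B)\ge d/4$, and $D\ge d/2$ on $(x^*,y)$. For $z\in[x,y)$ we have $D\le2D(z)$ on $[x,z]$. So (18) gives
$$\beta(z)\le2\beta(x)+C\gamma D(z)\le c_0D(z).$$
By (17), $R'\le-c_0d/2$ on $(x^*,y)$.

In either case, for $i\ge0$ let $B_i$ be the part of $B$ whose distance from $x^*$ lies in $[2^i\theta,2^{i+1}\theta]$. Some $B_i$ contains $0$ or has $\nu(B_i)\ge2^{-i/2}d/16$. Lemma 4.3 with $\rho=2^{i+1}\theta$ gives
$$\tfrac12c_0\,d\,2^i\theta\le R(x^*)-\max_{B_i}R\le C2^{i/2}\theta^2.$$
This is impossible for large $K$.

In particular $u_P(\theta)\le C$. Since $U_P(x)=P(0,x]+xu_P(x)$, (16) gives $\beta(\theta)\le C\theta$. On $[\theta,3/2]$ we have shown that $|D|\le K(\theta+\beta)$. Gronwall's inequality applied to (18) yields $\beta(3/2)\le C\theta$, and the bounds on $D$ follow. □

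**Theorem 4.1** *Under (B3), uniformly on $\Theta_a$, the Dirichlet prior satisfies $E\int\|u_P-g\|_J\,d\Pi_n\le C\theta$ and $\mathcal R_n\le Cr_n$, where*
$$r_n=\begin{cases}(\log n/n)^{(1+a)/3},&0<a<1/2,\\(\log n)^{3/2}n^{-1/2},&a=1/2,\\(\log n/n)^{1/2},&1/2<a\le1.\end{cases}$$

PROOF. Both losses are bounded, so the exceptional event contributes $O(1/n)$. The first assertion follows from Lemma 4.4.

That lemma also shows that $|R'|\le C\theta$ on $[\theta,3/2]$. With (B2), it shows that every subinterval of length $C_1\theta$ has $\nu$-mass at least $2\theta$, for a suitable $C_1$. Apply Lemma 4.3 with $B=[y,y+C_1\theta]$ or $B=\{0\}$, and use the bound on $R'$ for distances below $\theta$. We get
$$|R(x)-R(y)|\le C\theta^{3/2}|x-y|^{1/2},\qquad x,y\in\{0\}\cup[\theta,1].\tag{19}$$

Consider first $[0,\theta]$. There $e\le C\theta$ and $|\psi|\le C\theta$, while $|R(\theta)|\le C\theta^2$. Hence $\int_0^\theta|e|\le C\theta^2$. The set where $u_P>2\|k\|_{[0,2]}$ is an initial interval $[0,x_1)$ with $x_1\le\theta$, and $e\le-c$ on it. So $x_1\le C\theta^2$, and (16) gives $H_P(x_1)\le C\theta^2$. Beyond $x_1$ we have $|h-h_P|\le C|e|$. Therefore
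$$\int_0^\theta|h-h_P|+|\psi(\theta)|\le C\theta^2.\tag{20}$$

On $[\theta,x]$, with $x\le1$, we use the dyadic argument of Young (1936). Let $\lambda_i$ be the step function equal to $\lambda$ at the left ends of $2^i$ equal subintervals. By (B1) and (19),
$$\Big|\int_\theta^x(\lambda_{i+1}-\lambda_i)\,dR\Big|\le C\theta^{3/2}2^{i(1/2-a)}.$$
Stop when $2^{-i}\asymp\theta$. The remainder is $O(\theta^{1+a})$, since $|R'|\le C\theta$. Summing gives $|\int_\theta^x\lambda\,dR|\le Cr_n$.

Now $d\psi=\lambda\,dR-\lambda\psi\,dz$, so (20) and Gronwall's inequality give $\|\psi\|_{[\theta,1]}\le Cr_n$. Finally,
$$\int_\theta^x(h-h_P)=\int_\theta^x(u_P+\lambda\bar U_P)(dR-\psi\,dz).$$
By (1) this is $O(r_n)$, because $u_P$ and $\bar U_P$ are bounded and monotone on $[\theta,1]$. Together with (20) and $H-H_P=\bar F_0(G-U_P)$, this proves the theorem. □

For this prior the lower bound applies to the Bayes estimator itself, and has the exponent $(1+a)/3$ even when $a<1/3$.

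**Theorem 4.2** *Assume (B3) and $0<a<1/2$. The Bayes estimator under the Dirichlet prior satisfies*
$$n^{(1+a)/3}(\log n)^3\sup_{\Theta_a}E\|\hat G_n-G\|_{[0,1]}\to\infty.$$
*The same holds, with an upper limit and without the supremum, at a single pair having $\lambda=1$ outside $J$ and $G$ supported on $[0,4]$.*

PROOF. Take $a'=a$ and any regular pair. By Lemma 4.1, conditioning on $\mathcal B_0$ changes all the risks by $O(e^{-cn})$. Since $\theta=o(\Delta)$ and $\theta^{1+a}=o(\ell)$, Theorem 4.1 verifies (8). Proposition 3.2 gives the lower bound $c\,\varepsilon\ell$ on $\mathcal F_n$. The category argument in the proof of Theorem 3.1 supplies the single pair. □

**Corollary 4.1** *Under (B3), the worst-case risks on $\Theta_a$ of the Dirichlet posterior and of its mean are both*
$$n^{-\min\{(1+a)/3,\,1/2\}+o(1)}.$$
*For $a\ge1/3$, no sequence of priors on the Khintchine measure that is independent of $F_0$ gives $\sup_{\Theta_a}\mathcal R_n$ a better exponent.*

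PROOF. Combine the three theorems. For $a\ge1/2$, the lower bound $cn^{-1/2}$ holds for every randomized estimator, by the two-point argument with $\bar G^\circ$ and $\bar G^\circ+n^{-1/2}\chi$. □

## 5 Concluding Remarks

The consistency theorem of [S] asks of $F_0$ no local smoothness beyond a continuous density. At that level of generality it cannot be improved to a root-$n$ bound on $\mathcal R_n$, either for the Dirichlet prior or for any replacement chosen independently of $F_0$. Tails play no part in this. In our examples $F_0$ has an exponential tail, and $G$ has a bounded density with compact support.

Some questions remain open. For $a<1/3$, the best exponent over all priors lies between $(1+a)/3$ and $4/9$, and we have not determined it. The logarithmic factors in our two bounds do not match. For arbitrary priors, Theorem 3.1 concerns the expected error of a posterior draw; we bound the error of the posterior mean only under a concentration condition such as (8).

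Priors that depend on $F_0$ are not covered by the lower bound. They would be the analogue of the propensity-dependent priors of Ray and van der Vaart (2020), and are the natural candidates for recovering the rate of the Rojo–Samaniego estimator.

## References

[S] The source paper, on Bayesian estimation of a unimodal $G$ from a sample with survival function $(1-F_0)(1-G)$.

Castillo, I. (2012). Semiparametric Bernstein–von Mises theorem and bias, illustrated with Gaussian process priors. *Sankhyā A* 74.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1.

Groeneboom, P. and Jongbloed, G. (2014). *Nonparametric Estimation under Shape Constraints.* Cambridge University Press.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

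Jongbloed, G., van der Meulen, F. and Pang, L. (2018). Bayesian estimation of a decreasing density. arXiv:1801.02539.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16.

Rojo, J. and Samaniego, F. J. (1993). On estimating a survival curve subject to a uniform stochastic ordering constraint. *J. Amer. Statist. Assoc.* 88.

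Salomond, J.-B. (2014). Concentration rate and consistency of the posterior under monotonicity constraints. arXiv:1301.1898; published in *Electron. J. Stat.* 8.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *J. Mach. Learn. Res.* 11.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67.
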